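# FASTER BILEVEL TRAINING OF MEAN-FIELD TRANSFORMERS IN THE REPULSIVE REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider continuous-depth, mean-field softmax attention on the sphere in the repulsive regime, with tokens and parameters evolving together. The best available bound on the time-averaged squared gradient of the training loss is $O(\log T/\sqrt T)$. It rests on density and Sobolev bounds assumed along the whole token trajectory. We improve it in two ways. First, assuming only that a fixed fraction of the tokens stays spread out, we obtain the rate $T^{-2/3+o(1)}$ for general losses and $T^{-1+o(1)}$ for Łojasiewicz losses, such as analytic losses on compact sets. Second, for Łojasiewicz losses we remove all assumptions on the token trajectory. If the initial density is smooth, and the initial energy gap and learning rate are small, the rate is $O(1/T)$, which is optimal. The results hold in every dimension, at any temperature and anisotropy, and the parameters may travel far from their initial value.

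## 1 INTRODUCTION

With infinitely many tokens and layers, self-attention becomes a transport equation for the token distribution (Sander et al., 2022; Geshkovski et al., 2025). When the query-key matrix $D$ is positive definite and the value matrix is $-D$, this equation decreases a convex interaction energy (Burger et al., 2025). Training a loss evaluated at the minimizer is then a bilevel problem.

Anonymous (2027) analyzed the dynamics in which tokens and parameters move simultaneously. Their Theorem 4.2 bounds the time-averaged squared gradient by $O(\log T/\sqrt T)$ under a quadratic dissipation inequality. They derive that inequality from a density lower bound and an $\dot H^{-1}$ bound along the flow, and leave these bounds open. This raises two questions. Is training faster than $T^{-1/2}$? Can a rate be proved from conditions on the initial tokens alone?

We answer both positively, the second for initial tokens near equilibrium. Our analysis has an inner and an outer part. For the inner flow, we show that the attention potential controls both the energy gap and its sensitivity to the parameters. We also use a Schrödinger operator that commutes with the attention kernel to propagate regularity while the parameters move. For the outer flow, we combine these estimates with weighted Lyapunov functions and a bound on the length of the training path.

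Section 2 sets up the model. Section 3 treats the inner flow, and Section 4 gives the training rates. Section 5 presents examples, Section 6 reviews related work, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Background and problem setting

Let $S=\mathbb S^{d-1}$, $d\ge2$, with uniform probability measure $\nu$. Spatial derivatives are spherical unless indicated otherwise, and we identify densities with measures. Fix $0<\lambda\le\Lambda$, and let $\mathcal D$ be the set of symmetric matrices with spectrum in $[\lambda,\Lambda]$. For $D\in\mathcal D$, put

$$K(x,y)=e^{x^\top Dy},\qquad m=K\mu=\int_S K(\cdot,y)\,d\mu(y),\qquad E_D(\mu)=\langle\mu,K\mu\rangle .$$

**Lemma 2.1 (Equilibrium).** *The minimizer $\mu_D^\star$ of $E_D$ has a smooth positive density $\rho_D^\star$, and $K\mu_D^\star$ is constant. The map $D\mapsto\rho_D^\star$ is smooth into every $C^j(S)$.*

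The first sentence is due to Kachaiev et al. (2026, Theorems 6 and 8). Appendix A deduces the second from their formula.

Write $\sigma=\mu-\mu_D^\star$ and $u=K\sigma$, and let $h=E_D(\mu)-E_D(\mu^\star_D)$ be the energy gap. Then $\int u\,d\mu_D^\star=0$, and

$$h=\langle\sigma,u\rangle,\qquad \nabla m=\nabla u,\qquad \|u\|_{L^2(\nu)}\le C\|\nabla u\|_{L^2(\nu)}. \tag{1}$$

**Training dynamics.** Let $D=D_\theta$, where $\theta$ lies in a closed set $\Theta\subset\mathbb R^n$. The training loss is $\mathcal L(\theta)=F(\mu^\star_{D_\theta},\theta)$, and $\mathcal I(\mu,\theta)$ approximates its gradient. As in Anonymous (2027), we study

$$\dot\theta_t=-\eta_t\,\mathcal I(\mu_t,\theta_t),\qquad \partial_t\mu_t=\operatorname{div}\Big(\mu_t\frac{\nabla m_t}{m_t}\Big),\qquad \eta_t=\eta_0(1+t)^{-\delta}. \tag{2}$$

By a solution we mean a locally Lipschitz path $\theta:[0,\infty)\to\Theta$ together with the push-forward $\mu_t$ of $\mu_0$ by the flow of $-\nabla\log m_t$. All spatial derivatives of $m$ and $1/m$ are uniformly bounded, so smooth densities remain smooth.

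The following assumption is in force throughout.

**Assumption 2.2.** *The maps $\theta\mapsto D_\theta$ and $\mathcal L$ are $C^1$ near $\Theta$. On $\Theta$, we have $D_\theta\in\mathcal D$, the derivative $\partial_\theta D_\theta$ is bounded, $\mathcal L$ is bounded below, and*

$$|\mathcal I(\mu,\theta)-\nabla\mathcal L(\theta)|^2\le B\,h(\mu,\theta). \tag{3}$$

Condition (3) is the gradient-approximation hypothesis of Anonymous (2027).

## 3 Dissipation and stability of the inner transformer flow

Define

$$\mathsf A=-\Delta+\Phi,\qquad \Phi(x)=1+\Lambda^2-|Dx|^2,\qquad \|f\|_r=\|\mathsf A^{r/2}f\|_{L^2(\nu)}.$$

We have $\mathsf A\ge1$, and $\|\cdot\|_r$ is equivalent to the $H^r(S)$ norm, uniformly in $D\in\mathcal D$. We begin with the effect of changing the parameters.

**Lemma 3.1 (Sensitivity).** *For every integer $r\ge0$,*

$$\|(\partial_\theta K)\sigma\|_r\le C\|u\|_{r+1}.$$

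*Moreover, $h+|\partial_\theta h|\le C\|u\|_{d+1}$.*

*Proof.* Let $\mathsf L_D=\operatorname{Tr}(D^{-2}\nabla_{\mathbb R^d}^2)-1$. The function $U(x)=\int e^{x^\top Dy}d\sigma(y)$ solves $\mathsf L_DU=0$ on $\mathbb R^d$ and equals $u$ on $S$. Also,

$$(\partial_\theta K)\sigma=x^\top(\partial_\theta D)D^{-1}\nabla_{\mathbb R^d}U .$$

The Dirichlet-to-Neumann map of $\mathsf L_D$ in the unit ball is bounded from $H^{r+1}(S)$ to $H^r(S)$, uniformly on $\mathcal D$ (see Taylor, 2011, Chapter 7). This gives the first claim. The second follows from

$$\partial_\theta h=\langle\sigma,(\partial_\theta K)\sigma\rangle-2\langle\partial_\theta\rho^\star,u\rangle,$$

the bound $|\sigma|(S)\le2$, and the embedding $H^d(S)\subset C(S)$. □

The dissipation controls these norms of $u$, even when the density vanishes on most of the sphere. Call $\mu$ **$\gamma$-spread** if $\mu\ge\gamma\mathbf 1_\Omega\nu$ for some set $\Omega$ with $\nu(\Omega)\ge\gamma$.

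**Proposition 3.2 (Dissipation).** *Let $\gamma,\varepsilon>0$, and let $j\ge1$ be an integer. There is $C$ such that, for all $\gamma$-spread $\mu$, all $D\in\mathcal D$ and all $t\ge0$,*

$$\|u\|_j^2\le CQ_t\Big(\int|\nabla u|^2d\mu+(1+t)^{-2}\Big),\qquad Q_t=(1+t)^\varepsilon. \tag{4}$$

*If $\mu\ge\gamma\nu$, one can take $Q_t=\log^{2j}(e+t)$.*

The proof, in Appendix A, uses a Remez inequality. To dispense with assumptions along the flow, we need more structure.

**Lemma 3.3 (Commutation).** *The operators $\mathsf A$ and $K$ commute. In a joint orthonormal eigenbasis, with $\mathsf A\psi_k=\omega_k^2\psi_k$ and $K\psi_k=\kappa_k\psi_k$, we have $\kappa_k\ge c\exp(-\omega_k^{5/4})$.*

*Proof.* Direct differentiation gives

$$\Delta_xK=\big(|Dy|^2-(x^\top Dy)^2-(d-1)x^\top Dy\big)K .$$

Hence $\mathsf A_xK(x,y)$ is symmetric in $x$ and $y$, which proves commutation.

By the Schur product theorem, the kernel $e^{x^\top Dy}-e^{\lambda x^\top y}$ is positive semidefinite. By the Funk–Hecke formula, the eigenvalue of $e^{\lambda x^\top y}$ on spherical harmonics of degree $i$ is at least $\Gamma(d/2)(\lambda/2)^i/\Gamma(i+d/2)$. Since $\|\nabla\psi_k\|_{L^2}\le\omega_k$, at least three quarters of the squared norm of $\psi_k$ lies in degrees $i\le2\omega_k$. Thus $\kappa_k\ge c\exp(-C\omega_k\log(2\omega_k))$, which implies the claim. □

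We now state a stability estimate for a prescribed parameter path. For $z>0$, set

$$\ell(z)=\log(e^2+1/z),\qquad \chi(z)=z\,\ell(z)^{3/2}.$$

We have $0<\chi'\le\ell^{3/2}$, and $1/\chi$ is integrable at zero. Since $\ell$ decreases, $\chi$ is subadditive and $\chi(Cz)\le C\chi(z)$ for $C\ge1$.

Given $z_0\in(0,1]$ and a path with $|\dot\theta_t|\le\chi(z_0)$, define $z_t$ and $\zeta_t$ by

$$\dot z_t=-\zeta_t^2+|\dot\theta_t|^2,\qquad \zeta_t=\chi(z_t). \tag{5}$$

The scalar $z_t$ will serve as an upper bound for the energy gap, up to a constant. We have $0<z_t\le z_0$ and $|\dot\theta|^2/\zeta=\zeta+\dot z/\chi(z)$. Consequently,

$$\frac{d}{dt}\frac1{\zeta_t}\le\ell(z_t)^{3/2},\qquad \int_0^T\frac{|\dot\theta|^2}{\zeta}\,dt\le\int_0^T\zeta\,dt. \tag{6}$$

Fix an even integer $s>(d+5)/2$, so that $H^{s-1}(S)\subset C^2(S)$.

**Proposition 3.4 (Tracking a moving equilibrium).** *There are constants $c_*,C_1>0$ with the following property. Given $M,L>0$, let $z_0$ be sufficiently small. Let $\theta:[0,T]\to\Theta$ be any Lipschitz path with*

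$$|\dot\theta|\le\chi(z_0),\qquad \int_0^T\zeta\,dt\le L.$$

*Let $\mu_t=\rho_t\nu$ solve the token equation in (2), with $\rho_0$ smooth, $\|\rho_0\|_{H^s}\le M$ and $h_0\le z_0^2$. Then, on $[0,T]$,*

$$h_t\le C_1z_t,\qquad \rho_t\ge c_*,\qquad \|\rho_t\|_{H^s}\le C(M,L).$$

The proof is in Appendix B. The threshold for $z_0$ does not depend on $T$, and $C_1$ does not depend on $M$ or $L$.

## 4 Convergence rates for training: coupling the outer loop

We measure stationarity by

$$G(T)=\frac1T\int_0^T|\nabla\mathcal L(\theta_t)|^2dt .$$

Constants in $O(\cdot)$ may depend on the solution. Our fastest rates use a condition on the finite-dimensional loss.

**Assumption 4.1 (Łojasiewicz loss).** *The gradient $\nabla\mathcal L$ is bounded on $\Theta$. There are a finite set $\mathcal C\subset\mathbb R$ and $p>1$ such that*

$$\operatorname{dist}(\mathcal L(\theta),\mathcal C)\le C|\nabla\mathcal L(\theta)|^p\qquad\text{on }\Theta.$$

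By the gradient inequality of Łojasiewicz (1963) and a finite covering, this holds when $\mathcal L$ is analytic near a compact $\Theta$, or analytic and periodic in each variable.

**Theorem 4.2 (Rates for spread tokens).** *Consider a solution of (2), with any $\eta_0>0$, such that every $\mu_t$ is $\gamma$-spread for a fixed $\gamma>0$. Let $\varepsilon>0$.*

*(a) If $\delta=1/3$, then $G(T)=O(T^{-2/3+\varepsilon})$.*

*(b) If $\delta=1/2$ and Assumption 4.1 holds, then $G(T)=O(T^{-1+\varepsilon})$.*

*(c) If, for some integer $j$,*

$$|\mathcal I(\mu,\theta)-\nabla\mathcal L(\theta)|\le C\|u\|_j, \tag{7}$$

*then $G(T)=O(T^{-1+\delta})$ for every $\delta\in(0,1)$.*

*If $\mu_t\ge\gamma\nu$ for all $t$, the factor $T^\varepsilon$ in (a) and (b) can be replaced by a power of $\log T$.*

Appendix C contains the proof. Our main result needs no hypothesis on the tokens after time zero.

**Theorem 4.3 (Optimal rate from initial conditions).** *Let Assumption 4.1 hold and let $\delta=1/2$. For every $M$ there is $\varepsilon_M>0$ such that every solution of (2) with $\rho_0$ smooth and*

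$$\|\rho_0\|_{H^s}\le M,\qquad h_0\le\varepsilon_M,\qquad \eta_0\le\varepsilon_M$$

*satisfies*

$$G(T)=O\Big(\frac1T\Big),\qquad h_t=O\Big(\frac1{t\log^3t}\Big).$$

*The densities $\rho_t$ stay bounded in $H^s$ and bounded below by $c_*$. The path $\theta_t$ has finite length and converges to a critical point of $\mathcal L$.*

The order $1/T$ cannot be improved unless the gradient vanishes along the whole path, because $TG(T)$ is nondecreasing. The proof pairs Proposition 3.4 with the following finite-dimensional estimate, proved in Appendix D.

**Lemma 4.4 (Uniform length).** *Let Assumption 4.1 hold, $\delta=1/2$, and $B'>0$. There is $L$ such that the following holds for all $\eta_0\le1$, all sufficiently small $z_0$, and all $T$. If a path in $\Theta$ satisfies*

$$\dot\theta=-\eta(\nabla\mathcal L(\theta)+q),\qquad |q|^2\le B'z,\qquad |\dot\theta|\le\chi(z_0)$$

*on $[0,T]$, then $\int_0^T\zeta\,dt\le L$. If it satisfies these conditions on $[0,\infty)$, then*

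$$\int_0^\infty|\nabla\mathcal L(\theta_t)|^2dt<\infty,\qquad z_t=O(t^{-1}\log^{-3}t).$$

*Proof of Theorem 4.3.* Take $L$ from Lemma 4.4 with $B'=BC_1$. Fix $z_0$ small enough for that lemma and for Proposition 3.4 with parameters $(M,L+1)$. Since $\nabla\mathcal L$ and $h$ are bounded, $|\dot\theta|\le C\eta_0$. Choose $\varepsilon_M\le z_0^2$ so small that $|\dot\theta|\le\chi(z_0)$.

Suppose that $\int_0^T\zeta=L+1$ for some $T$. Proposition 3.4 gives $h\le C_1z$ on $[0,T]$. By (3), Lemma 4.4 then gives $\int_0^T\zeta\le L$, a contradiction. Both results therefore apply for all time, which proves the rates and the density bounds.

By (6), $\int_0^\infty|\dot\theta|\le\frac12\int_0^\infty(\zeta+|\dot\theta|^2/\zeta)\le L$. Hence $\theta_t$ converges. Its limit is critical because the squared gradient is integrable. □

**Discussion of the assumptions.** The spread condition is weaker than the density lower bound in Assumption 3.2 of Anonymous (2027), and we do not need their $\dot H^{-1}$ bound. For example, bounded entropy implies the spread condition, by uniform integrability. In place of their assumed bound on $\partial_\theta h$, we require $D_\theta\in\mathcal D$ and bounded $\partial_\theta D_\theta$.

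Theorem 4.3 proves both of their trajectory bounds for its class of initial data. Taking $\mathcal L=0$ and $\mathcal I=0$ covers the flow at fixed parameters. The initial parameter need not be close to a critical point. In particular, one may start from uniform tokens and a nearly isotropic $D_{\theta_0}$, and train toward a strongly anisotropic matrix.

## 5 Examples

### 5.1 Gradients computed from moments and attention outputs

For a multi-index $\alpha$ and $|x|\le1$, the function $U$ of Lemma 3.1 satisfies

$$\int y^\alpha e^{x^\top Dy}d\sigma(y)=\big((D^{-1}\nabla_{\mathbb R^d})^\alpha U\big)(x).$$

Schauder estimates and Sobolev embedding bound this by $C\|u\|_j$ for some $j$. Thus (7) holds whenever $\mathcal I$ is a Lipschitz function, uniformly in $\theta$, of finitely many statistics $\int y^\alpha e^{x^\top D_\theta y}d\mu(y)$. This covers polynomial moments and softmax attention outputs.

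Both training objectives of Anonymous (2027, Section 5.3) are of this kind. In isotropic kernel regression, the loss is analytic on a compact interval. In the rotating anisotropic example, it is a trigonometric polynomial on $\mathbb R$. Their Appendix E verifies (3) for both, so Assumptions 2.2 and 4.1 hold and Theorem 4.3 applies.

In these examples the parameter also remains in $\Theta$ automatically. This is trivial for $\Theta=\mathbb R$. For isotropic regression with an interior target scale, $\nabla\mathcal L$ points strictly outward at both endpoints. The proof of Theorem 4.3 bounds the gradient error by $\sqrt{BC_1z_0}$ up to any exit time, so no exit occurs when $z_0$ is small.

### 5.2 Quadratic dissipation alone does not give these rates

Consider a scalar inner state $x$ and parameters $(\vartheta,\varphi)$. Set

$$\xi=x-\vartheta,\qquad h=\xi^2,\qquad \dot x=-\xi^3/2,\qquad \mathcal L=\varphi^2/2,\qquad \mathcal I=(\xi,\varphi-\xi).$$

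This system satisfies the inequalities in Assumption 4.1 of Anonymous (2027), with dissipation exponent two. The coupled equations are

$$\dot\xi=\eta\xi-\xi^3/2,\qquad \dot\varphi=\eta(\xi-\varphi).$$

If both variables start at $\sqrt{2\eta_0}$, they stay in $[\sqrt{2\eta_t},\sqrt{2\eta_0}]$ by comparison. Hence $G(T)\ge2\eta_T$, which has order $T^{-1/2}$ for $\delta=1/2$, although the loss is analytic. Our rates therefore depend on the structure of attention.

## 6 Related work

**Repulsive attention and kernel flows.** Kachaiev et al. (2026) identify the anisotropic equilibrium and show that it is the only stationary measure with full support. Arbel et al. (2019) obtain a conditional $O(1/t)$ energy bound for kernel-discrepancy flows. Lin & Rigollet (2026) study sharp convergence of Wasserstein flows for spectrally nonnegative energies, including the fixed, isotropic, unnormalized attention kernel. Chizat et al. (2026) prove local convergence for Riesz kernels with a fixed target by propagating a Sobolev bound. Appendix B follows their general strategy. Here the kernel and target both move, and the spectrum decays faster than exponentially.

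**Training.** The idea of combining the outer loss and the inner gap in one Lyapunov function comes from Anonymous (2027), who build on Marion et al. (2025). The latter prove an $O(\log^2T/\sqrt T)$ bound for continuous-time Langevin sampling under a log-Sobolev inequality. Barboni et al. (2026) and Herty & Liu (2026) study mean-field transformer training in models whose output is evaluated at finite depth.

**Classical tools.** For $d=2$, the commutation in Lemma 3.3 amounts to Whittaker's integral equation for Mathieu functions (Whittaker & Watson, 1927, Chapter 19). It is analogous to the commutation used by Slepian & Pollak (1961). Lemma 4.4 adapts the desingularization argument of Łojasiewicz (1963) and Kurdyka (1998). Adding the tail integral of an error to a Lyapunov function is a standard device for perturbed gradient systems (Huang & Takáč, 2001).

## 7 Conclusion

For spread tokens, we improved the exponent in the training bound from $1/2$ to almost $2/3$ for general losses, and to almost $1$ for Łojasiewicz losses or gradients computed from attention statistics. For Łojasiewicz losses and smooth tokens starting near equilibrium, we proved the optimal rate $O(1/T)$ together with the regularity bounds that had previously been assumed.

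**Limitations.** Theorem 4.3 requires a small initial gap and a small initial learning rate. We do not prove that tokens stay spread from arbitrary smooth initial data, or that the exponent $2/3$ in Theorem 4.2(a) is optimal. Finitely many tokens and general value matrices are not covered.

## REFERENCES

Anonymous. Convergence of mean-field transformers and bilevel training dynamics in the repulsive regime. Submitted to ICLR, 2027.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

R. Barboni, M. V. de Hoop, T. Furuya, and G. Peyré. Training infinitely deep and wide transformers. arXiv:2605.17660, 2026.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 7, 1973.

M. Burger, S. Kabri, Y. Korolev, T. Roith, and L. Weigand. Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. *Phil. Trans. R. Soc. A*, 383, 2025.

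L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

M. Herty and H. Liu. A mean-field theory of transformers: Well-posedness of the coupled data–parameter dynamics and global convergence of training. arXiv:2608.25055, 2026.

S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Anal.*, 46, 2001.

O. Kachaiev, M. Burger, S. Kabri, Y. Korolev, and T. Roith. Equilibrium measures for anisotropic exponential interaction energies with applications to transformers. arXiv:2611.19518, 2026.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48, 1998.

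Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.

P. Marion et al. Implicit diffusion: Efficient optimization through stochastic sampling. *AISTATS*, 2025.

M. E. Sander, P. Ablin, M. Blondel, and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

D. Slepian and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. *Bell Syst. Tech. J.*, 40, 1961.

M. E. Taylor. *Partial Differential Equations I–III*. Springer, second edition, 2011.

E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*. Cambridge University Press, fourth edition, 1927.

## A EQUILIBRIUM AND DISSIPATION ESTIMATES

*Proof of Lemma 2.1.* Kachaiev et al. (2026, Theorem 8 and Remark 4) show that $\rho_D^\star$ is the normalized conormal derivative of the Dirichlet Green function of $-\mathsf L_D$ in the unit ball $\mathbb B$, with pole at zero.

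Let $N_0$ be the decaying fundamental solution of $1-\Delta_{\mathbb R^d}$. The Green function is $\det(D)N_0(Dy)-w_D(y)$, where $\mathsf L_Dw_D=0$ and $w_D$ matches the first term on $S$. By Schauder theory, $w\mapsto(\mathsf L_Dw,w|_S)$ is an isomorphism

$$C^{j+2,1/2}(\overline{\mathbb B})\longrightarrow C^{j,1/2}(\overline{\mathbb B})\times C^{j+2,1/2}(S).$$

This isomorphism and the boundary data depend smoothly on $D$. Hence so do $w_D$ and $\rho_D^\star$. □

Below, $X$ ranges over the rotation fields $x_i\partial_k-x_k\partial_i$, $i<k$. They are skew-adjoint, commute with $\Delta$, and do not increase polynomial degree. They satisfy

$$|\nabla f|^2=\sum_X|Xf|^2,\qquad \operatorname{div}(a\nabla f)=\sum_XX(aXf).$$

*Proof of Proposition 3.2.* We first show that every polynomial $\pi$ of degree at most $N$, with $N\ge1$, satisfies

$$\|\pi\|_{L^\infty(S)}\le C^N\|\pi\|_{L^2(\mu)},\qquad C=C(d,\gamma). \tag{8}$$

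By Chebyshev's inequality, $\pi^2\le2\gamma^{-2}\int\pi^2d\mu$ on a set $\Omega'$ with $\nu(\Omega')\ge\gamma/2$. Use stereographic coordinates $w$ centered at a maximizer of $|\pi|$. Then $\pi=(1+|w|^2)^{-N}\tilde\pi(w)$ with $\deg\tilde\pi\le2N$. Choose a centered ball $\mathcal B$, depending only on $d$ and $\gamma$, whose image omits $\nu$-measure at most $\gamma/4$.

The inequality of Brudnyi & Ganzburg (1973) states that, for measurable $\mathcal B'\subset\mathcal B$ of positive measure,

$$\sup_{\mathcal B}|\tilde\pi|\le\big(4(d-1)|\mathcal B|/|\mathcal B'|\big)^{2N}\sup_{\mathcal B'}|\tilde\pi|.$$

Taking for $\mathcal B'$ the part of $\mathcal B$ corresponding to $\Omega'$ proves (8).

Let $u_N$ be obtained by truncating the exponential series in $u=K\sigma$ at degree $N$. Then $\|u-u_N\|_{C^j}\le C^N/N!$. By (1) and expansion in spherical harmonics,

$$\|u\|_j\le C\|(-\Delta)^{j/2}u\|_0\le CN^{j-1}\|\nabla u_N\|_{L^2(\nu)}+C^N/N!.$$

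Applying (8) to each $Xu_N$ gives

$$\|u\|_j\le C^N\big(\|\nabla u\|_{L^2(\mu)}+1/N!\big).$$

Choose the least $N\ge1$ with $N!\ge1+t$. Since $N=o(\log t)$, (4) follows.

If $\mu\ge\gamma\nu$, we obtain directly $\|u\|_j\le CN^{j-1}\|\nabla u\|_{L^2(\mu)}+C^N/N!$. In that case take $N=\lceil\log(e+t)\rceil$. □

## B PROOF OF PROPOSITION 3.4

Constants $c,C$ in this appendix are independent of $M,L,z_0$ and $T$. Put $c_*=\frac12\min_{\mathcal D\times S}\rho^\star$. Choose $\varepsilon_*\le1$ such that $\|\sigma\|_{s-1}\le\varepsilon_*$ implies $\rho\ge c_*$.

We use the Moser estimates (Taylor, 2011, Chapter 13). If $\mathsf P$ is a differential operator of order $r\ge1$ with smooth coefficients, then

$$\begin{aligned}\|\varphi\psi\|_r&\le C(\|\varphi\|_\infty\|\psi\|_r+\|\varphi\|_r\|\psi\|_\infty),\\ \|[\mathsf P,\varphi]\psi\|_0&\le C(\|\varphi\|_{C^1}\|\psi\|_{r-1}+\|\varphi\|_r\|\psi\|_\infty).\end{aligned} \tag{9}$$

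### B.1 Energy inequalities

Write $\sigma_k=\langle\sigma,\psi_k\rangle$, and define

$$a=\frac\rho m,\qquad \mathcal E_r=\langle\sigma,\mathsf A^rK\sigma\rangle=\sum_k\omega_k^{2r}\kappa_k\sigma_k^2,\qquad Y=\int\frac{(\mathsf A^{s/2}\sigma)^2}{a}\,d\nu.$$

Thus $h=\mathcal E_0\le\mathcal E_r\le\|\sigma\|_r\|u\|_r$.

**Lemma B.1.** *While $\|\sigma\|_{s-1}\le\varepsilon_*$, we have $Y\asymp\|\sigma\|_s^2$. Moreover, for some $C_1\ge1$ and for $r\in\{s-1,s\}$,*

$$\dot h\le-c\|u\|_1^2+C_1|\dot\theta|^2, \tag{10}$$

$$\dot{\mathcal E}_r\le-c\|u\|_{r+1}^2+C(1+\|\sigma\|_r^2)(\|u\|_r^2+|\dot\theta|^2), \tag{11}$$

$$\dot Y\le-2\mathcal E_{s+1}+C\sqrt Y\|u\|_{s+1}+C(1+Y)(\|u\|_s+|\dot\theta|). \tag{12}$$

*Proof.* The hypothesis gives $a\ge c$ and $\|a\|_{C^1}+\|\sigma\|_{C^1}\le C$, so $Y\asymp\|\sigma\|_s^2$. Also $\|a\|_r\le C(1+\|\sigma\|_r)$.

Since $\mathsf A^rK$ is symmetric,

$$\dot{\mathcal E}_r=2\langle\operatorname{div}(a\nabla u),\mathsf A^ru\rangle+\partial_\theta\mathcal E_r\cdot\dot\theta,$$

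where

$$\partial_\theta\mathcal E_r=-2\langle\mathsf A^r\partial_\theta\rho^\star,u\rangle+\langle\sigma,(\partial_\theta\mathsf A^r)u\rangle+\langle\sigma,\mathsf A^r(\partial_\theta K)\sigma\rangle.$$

Lemmas 2.1 and 3.1 give $|\partial_\theta\mathcal E_r|\le C(1+\|\sigma\|_r)\|u\|_{r+1}$ for $0\le r\le s$. For $r=0$, (1) and Young's inequality now yield (10).

For $r\in\{s-1,s\}$, let $\mathbf X$ range over all ordered products of $r$ rotation fields. Since $\sum\mathbf X^*\mathbf X=(-\Delta)^r$, (1) and (9) give

$$\begin{aligned}\langle\operatorname{div}(a\nabla u),(-\Delta)^ru\rangle&=-\sum_{X,\mathbf X}\langle\mathbf X(aXu),\mathbf XXu\rangle\\&\le-c\|u\|_{r+1}^2+C\|a\|_r\|u\|_r\|u\|_{r+1}.\end{aligned}$$

The operator $\mathsf A^r-(-\Delta)^r$ has order at most $2r-2$. Its contribution is bounded by

$$C\|\operatorname{div}(a\nabla u)\|_{r-1}\|u\|_{r-1}\le C\|a\|_r\|u\|_{r+1}\|u\|_r.$$

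Young's inequality proves (11).

For (12), put $v=\nabla u/m$, $f=\mathsf A^{s/2}\sigma$, and

$$\mathcal N=\|u\|_{s+1}+(1+\sqrt Y)(\|u\|_s+|\dot\theta|).$$

The token equation reads

$$\partial_t\sigma=-a\mathsf Au+v\cdot\nabla\sigma+\big(a\Phi u+v\cdot\nabla\rho^\star-\rho|v|^2-\partial_t\rho^\star\big).$$

By (9) and boundedness of $v$, the bracket has $H^s$ norm at most $C\mathcal N$. The commutators satisfy

$$\begin{aligned}\|[\mathsf A^{s/2},a]\mathsf Au\|_0&\le C(\|u\|_{s+1}+\|a\|_s\|u\|_{C^2})\le C\mathcal N,\\ \|[\mathsf A^{s/2},v\cdot\nabla]\sigma\|_0&\le C(\|v\|_{C^1}\|\sigma\|_s+\|v\|_{H^s}\|\sigma\|_{C^1})\le C\mathcal N.\end{aligned}$$

Also $\|(\partial_t\mathsf A^{s/2})\sigma\|_0\le C\mathcal N$. Therefore

$$\partial_tf=-a\mathsf A^{s/2+1}u+v\cdot\nabla f+O_{L^2}(\mathcal N).$$

Multiplying by $2f/a$ and integrating gives

$$\dot Y\le-2\mathcal E_{s+1}+\int f^2\big(\partial_t(1/a)-\operatorname{div}(v/a)\big)d\nu+C\sqrt Y\mathcal N.$$

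Finally, $\|\partial_t\rho\|_\infty+\|\partial_tm\|_\infty+\|v\|_{C^1}\le C(\|u\|_{C^2}+|\dot\theta|)$. The same bound thus holds for the coefficient of $f^2$, which proves (12). □

### B.2 Splitting frequencies

Let $z\le z_0$ and $\ell=\ell(z)$. Split the spectral sums at $\omega_k=(\ell/2)^{4/5}$. Below this threshold, Lemma 3.3 gives $\kappa_k\ge c\sqrt z$. Hence

$$\mathcal E_r\le Cz^{-1/2}\|u\|_r^2+C\ell^{-8/5}\mathcal E_{r+1}.$$

It follows that

$$\ell^{3/2}\mathcal E_r\le\tau\Big(\frac{\|u\|_{r+1}^2}{\zeta}+\mathcal E_{r+1}\Big),\qquad \tau=C\sup_{z\le z_0}\big(\ell(z)^3\sqrt z+\ell(z)^{-1/10}\big). \tag{13}$$

Here $\tau\to0$ as $z_0\to0$. The same splitting gives

$$\|\sigma\|_{s-1}^2\le C\ell^{2s}z^{-1/2}h+C\ell^{-8/5}\|\sigma\|_s^2. \tag{14}$$

Smoothness of $K$ gives $\mathcal E_{2s}\le C$ for every probability measure. At time zero we therefore have

$$\mathcal E_s\le(h_0\mathcal E_{2s})^{1/2}\le C\zeta_0. \tag{15}$$

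### B.3 Continuity argument

Let $M_1>\|\sigma_0\|_s$ be a constant, to be fixed below in terms of $M$ and $L$. Consider the maximal initial subinterval of $[0,T]$ on which

$$\|\sigma\|_{s-1}\le\varepsilon_*,\qquad \|\sigma\|_s\le M_1.$$

For small $z_0$, both inequalities are strict at time zero, by (14). We show that they stay strict.

*The energy gap.* Whenever $h\ge C_1z$, (13) with $r=0$ gives

$$\zeta\le\ell^{3/2}h\le\tau\big(\|u\|_1^2/\zeta+\|u\|_1\big).$$

For small $\tau$, this forces $c\|u\|_1^2\ge C_1\zeta^2$. Then (5) and (10) give $\frac d{dt}(h-C_1z)\le0$. Since $h_0\le C_1z_0$, we conclude that $h\le C_1z$ on the whole interval.

*An intermediate norm.* Use (11) with $r=s-1$, and interpolate $\|u\|_{s-1}$ between $\|u\|_1$ and $\|u\|_s$. By (10), for a large constant $C_2$ the energy $\widetilde{\mathcal E}=\mathcal E_{s-1}+C_2h$ satisfies

$$\frac d{dt}\widetilde{\mathcal E}\le-c\|u\|_s^2+C|\dot\theta|^2.$$

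By (6), (13) and $\mathcal E_s\le M_1\|u\|_s$,

$$\frac d{dt}\frac{\widetilde{\mathcal E}}\zeta\le-c\frac{\|u\|_s^2}\zeta+C\frac{|\dot\theta|^2}\zeta+C\tau(1+M_1)\Big(\frac{\|u\|_s^2}\zeta+\zeta\Big).$$

Take $z_0$ so small that $C\tau(1+M_1)\le c/2$. Integrating, and using (6) and (15), gives

$$\int\frac{\|u\|_s^2}\zeta\,dt\le C(1+L). \tag{16}$$

This bound is independent of $M_1$.

*The highest norm.* Let $\mathcal F=1+Y+\mathcal E_s/\zeta$. We differentiate using (6), (11) and (12). By (13), the term $\ell^{3/2}\mathcal E_s$ is absorbed by the two dissipative terms $-2\mathcal E_{s+1}$ and $-c\|u\|_{s+1}^2/\zeta$. We also have

$$C\sqrt Y\|u\|_{s+1}\le\frac c2\frac{\|u\|_{s+1}^2}\zeta+C'Y\zeta.$$

Therefore

$$\dot{\mathcal F}\le C\Big(\zeta+\frac{\|u\|_s^2+|\dot\theta|^2}{\zeta}\Big)\mathcal F.$$

By (15), $\mathcal F_0\le C(1+M^2)$. Grönwall's inequality, (6) and (16) give

$$\|\sigma\|_s\le C(1+M)e^{C(1+L)}.$$

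Fix $M_1$ to be twice this bound, and then choose $z_0$ small. By (14) and $h\le C_1z$, we also get $\|\sigma\|_{s-1}\le\varepsilon_*/2$. The maximal interval is thus all of $[0,T]$, and the three conclusions hold there. □

## C PROOF OF THEOREM 4.2

### C.1 A weighted Lyapunov function

Write $g=|\nabla\mathcal L(\theta_t)|$ and $q=\mathcal I-\nabla\mathcal L$. Then

$$\dot{\mathcal L}\le-\frac\eta2g^2+\frac\eta2|q|^2,\qquad |\dot\theta|^2\le2\eta^2(g^2+|q|^2). \tag{17}$$

Fix $j\ge d+1$, large enough for (7) in case (c). Take $Q_t$ from Proposition 3.2: either the logarithmic choice, or the power with an arbitrarily small exponent below $\min(\delta,1/4)$. By Lemma 3.1 and (4),

$$\dot h=-2\int\frac{|\nabla u|^2}m\,d\mu+\partial_\theta h\cdot\dot\theta\le-c\frac{\|u\|_j^2}Q+C_0Q|\dot\theta|^2+\frac C{(1+t)^2}.$$

Set

$$V=\mathcal L+\frac h{8C_0Q\eta},\qquad Z=\frac{\|u\|_j}{Q\eta}.$$

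Lemma 3.1 gives $0\le V-\mathcal L\le CZ$. Since $Q$ increases, differentiating the weight $1/(Q\eta)$ contributes at most $CZ/(1+t)$ to $\dot V$. By (17) and Young's inequality,

$$\dot V\le-\frac\eta4g^2-c\eta Z^2+\eta|q|^2+\frac C{\eta(1+t)^2}. \tag{18}$$

Condition (3) implies $|q|^2\le CQ\eta Z$. Another use of Young's inequality gives

$$\dot V\le-\frac\eta4g^2-c\eta Z^2+CQ^2\eta^3+\frac C{\eta(1+t)^2}. \tag{19}$$

The last term is integrable for every $\delta<1$, and $V$ is bounded below.

### C.2 Integration

*Case (a).* Here $\eta^3=\eta_0^3/(1+t)$, so (19) gives $\int_0^T\eta g^2=O(Q_T^2\log T)$. Dividing by $T\eta_T$ yields $G(T)=O(T^{-2/3}Q_T^2\log T)$.

*Case (b).* The last two terms in (19) are together at most $C_3Q^2\eta^3$. Let

$$W=V+C_3\int_t^\infty Q^2\eta^3.$$

The added integral is $O(Q_t^2\eta_t)$, and $\dot W\le-\eta g^2/4-c\eta Z^2$. Thus $W$ decreases to a limit $W_\infty$. Since $\int_0^\infty\eta=\infty$, we have $g+Z\to0$ along a sequence of times tending to infinity. Assumption 4.1 then shows that $W_\infty\in\mathcal C$.

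For large $t$, using $g^p\le Cg$,

$$y:=W-W_\infty=\operatorname{dist}(W,\mathcal C)\le C(g+Z+Q^2\eta).$$

Since $\frac d{dt}\eta^{-1}=\eta/(2\eta_0^2)$,

$$\frac d{dt}\frac y\eta\le-\frac{g^2}4-cZ^2+C\eta(g+Z+Q^2\eta)\le-\frac{g^2}8+CQ^2\eta^2.$$

As $y\ge0$, integration gives $G(T)=O(T^{-1}Q_T^2\log T)$.

*Case (c).* Now $|q|^2\le CQ^2\eta^2Z^2$ and $Q\eta\to0$. For large $t$, the term $\eta|q|^2$ in (18) is absorbed by $c\eta Z^2$. Hence $\int_0^\infty\eta g^2<\infty$, and $G(T)=O(1/(T\eta_T))$. □

## D PROOF OF LEMMA 4.4

Keep the notation $g=|\nabla\mathcal L(\theta_t)|$, and set

$$b_t=\frac1{(1+t)\log^{3/2}(e+t)}.$$

For any fixed $\alpha>0$ and all sufficiently small $z_0$,

$$\frac z{1+t}\le\alpha\zeta^2+C_\alpha b^2. \tag{20}$$

Indeed, if $z\le(1+t)^{-1/2}$, then $\ell(z)\ge\frac12\log(e+t)$, and the left side is at most $C\zeta b$. Otherwise it is at most $z^3\le z_0\zeta^2$.

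Let $t_1=\eta_0^{-2}-1$. In D.1 and D.2, all constants are independent of $\eta_0,z_0$ and $T$.

### D.1 Times before $t_1$

Put $w=\eta+b$. Then

$$w_0\ge1,\qquad \int_0^{t_1}w\,dt\le C,\qquad -\dot w\le\frac{Cw}{1+t},\qquad |\dot\theta|\le Cw.$$

By (5) and (20),

$$\frac d{dt}\frac zw\le-\frac{\zeta^2}{2w}+Cw\le-\zeta+C'w.$$

Hence $z_t/w_t+\int_0^t\zeta\le C$ for $t\le\min(t_1,T)$. This proves the length bound if $T\le t_1$. If $T>t_1$, it also gives $z_{t_1}/\eta_{t_1}\le C$, because $b_{t_1}\le\eta_{t_1}$.

### D.2 Times after $t_1$

We have $\eta^2\le(1+t)^{-1}$. By (5), (17) and (20),

$$\begin{aligned}\frac d{dt}\Big(\mathcal L+\frac z{8\eta}\Big)&\le-\frac\eta4g^2-\frac{\zeta^2}{8\eta}+\frac{Cz}{\eta(1+t)}\\&\le-\frac\eta4g^2-\frac{\zeta^2}{16\eta}+C_4\frac{b^2}\eta.\end{aligned}$$

Define

$$R_t=(C_4+1)\int_t^\infty\frac{b^2}\eta,\qquad W=\mathcal L+\frac z{8\eta}+R,\qquad \Sigma=g+\frac{\zeta+b}\eta.$$

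Then

$$\dot W\le-c\eta\Sigma^2<0. \tag{21}$$

We have $R_t\le C\bar R_t$, where $\bar R_t=\eta_0^{-1}(1+t)^{-1/2}\log^{-3}(e+t)$. Since $\ell(\bar R_t)\le C\log(e+t)$, it follows that $\chi(R)\le Cb/\eta$. Next, $\chi(z/\eta)\le\zeta/\eta$ because $\eta\le1$. Finally, $\chi(g^p)\le Cg$ because $p>1$ and $g$ is bounded. Assumption 4.1 and subadditivity of $\chi$ therefore give

$$\chi(\operatorname{dist}(W,\mathcal C))\le C\Sigma. \tag{22}$$

The loss is bounded by Assumption 4.1, and $R_{t_1}+z_{t_1}/\eta_{t_1}\le C$. Thus, on $[t_1,T]$, the decreasing function $W$ stays in a fixed bounded interval $J$. By (21) and (22),

$$\int_{t_1}^T\zeta\,dt\le\int_{t_1}^T\eta\Sigma\,dt\le C\int_{t_1}^T\frac{-\dot W\,dt}{\chi(\operatorname{dist}(W,\mathcal C))}\le C\int_J\frac{dx}{\chi(\operatorname{dist}(x,\mathcal C))}.$$

The last integral is finite, since $\mathcal C$ is finite and $1/\chi$ is integrable at zero. This proves the uniform length bound.

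### D.3 Rates

Suppose that the hypotheses hold for all time. Constants may now depend on the path. Since $\int_{t_1}^\infty\eta\Sigma<\infty$ and $\int_{t_1}^\infty\eta=\infty$, we have $\liminf_{t\to\infty}\Sigma=0$. By (22), the limit $W_\infty$ belongs to $\mathcal C$.

For large $t$, the quantity $y=W-W_\infty>0$ equals $\operatorname{dist}(W,\mathcal C)$. By (21) and (22),

$$\frac d{dt}\frac1y\ge c\eta\,\ell(y)^3.$$

This first gives $y=O(t^{-1/2})$, so $\ell(y)\ge c\log t$. Integrating again gives $y=O(t^{-1/2}\log^{-3}t)$. By (21),

$$\int_{t/2}^t\Sigma^2\le\frac{Cy_{t/2}}{\eta_t}=O(\log^{-3}t). \tag{23}$$

Summing over $t=2^k$ shows that $\int_0^\infty g^2<\infty$.

By (23), some $t'\in[t/2,t]$ satisfies $\zeta_{t'}\le\eta_{t'}\Sigma_{t'}=O(t^{-1}\log^{-3/2}t)$. Hence $z_{t'}=O(t^{-1}\log^{-3}t)$. Equations (5), (17) and (20) give $\dot z\le C\eta^2\Sigma^2$. Integrating from $t'$ to $t$ and using (23) yields $z_t=O(t^{-1}\log^{-3}t)$. □
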